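# HOW LARGE A CHARACTERIZATION OF PARETO MINIMA MUST BE FOR CONVEX ANALYTIC CRITERIA

Claude

*Autonomous unpublished manuscript*

We consider necessary and sufficient conditions for an unconstrained Pareto minimum in which each criterion is tested separately, and semialgebraically, against common multipliers. For $m$ convex analytic criteria in $n\ge m-1$ variables, we determine the least number of real parameters in such a condition to within $O(m\min\{n,m^2\})$. For $n\ge 3m^2/4$ it is $\binom m2 n-\frac{9}{56}m^4+O(m^3)$, whereas weak and proper efficiency need $(m-1)(n-m+1)$. For large $n$, the least number of Lagrangian equations is exactly $m-1$.

Key words: Pareto minimum, cone of directions of constancy, multiplier rule, size of a message space, convex analytic functions.

## 1. INTRODUCTION

Let $\Phi^k$, $k\in P=\{1,\dots,m\}$, be differentiable convex functions on $R^n$, with $m\ge2$. A point $x^*$ is a Pareto minimum if the inequalities $\Phi^k(x)\le\Phi^k(x^*)$, $k\in P$, can hold together only as equalities. The two neighbouring notions are each characterized by one equation,

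$$\sum_{k\in P}\lambda_k\nabla\Phi^k(x^*)=0. \tag{1.1}$$

Nonnegative weights, not all zero, give the weakly efficient points, and positive weights give the properly efficient points (Karlin [8], Geoffrion [6]).

The known characterizations of Pareto minima are heavier. Ben-Israel, Ben-Tal and Charnes [2] use exponentially many systems. Zlobec [16] uses either $m$ Lagrangians, or one Lagrangian together with an index set that has to be found first. Che, Kim, Kojima and Ryan [5] optimize up to $m$ weighted sums in succession. Facial reduction [4], [10], [13] gives iterated conditions for convex programs. We ask how close to (1.1) an exact condition can come.

We measure a condition by the number of real parameters through which the criteria interact (Definition 2.2). For convex analytic criteria, Theorem 2.3 identifies the least such number, up to an explicit error, with the value of an extremal problem on graphs. In particular, for $n\ge 3m^2/4$ the least number is

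$$\frac{m(m-1)}2\,n-\frac9{56}\,m^4+O(m^3).$$

Thus Pareto minimality costs one vector for every *pair* of criteria, while (1.1) has only $m-1$ free vector terms. The lower bound already holds for convex quadratic criteria. The constant $9/56$ comes from a condition that splits the criteria into halves recursively.

Our measure is a version of the size of a message space, due to Hurwicz [7] and Mount and Reiter [11]; see also [14]. Sato [12] and Tian [15] showed that Lindahl prices have minimal size for regular economies with public goods. There one system of prices supports the optimum, whereas we must treat the points that no such system certifies. I know of no earlier determination, even of the leading term, for convex analytic criteria. Bounding the set of instances that share a certificate is a standard method of communication complexity [9]. The new ingredients are a dimension bound for families of subspaces (Section 4) and the condition that matches it (Section 3).

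## 2. THE SIZE OF A CHARACTERIZATION OF A PARETO MINIMUM

We normalize so that $x^*=0$ and $\Phi^k(0)=0$. Put $g_k=\nabla\Phi^k(0)$, and let

$$D_k=\{d:\ \Phi^k(\alpha d)=0\text{ for all small }\alpha>0\}$$

be the cone of directions of constancy.

Call a class $\mathcal C$ of differentiable convex functions vanishing at $0$ *admissible* if it contains all such polynomials of degree at most two, and if this cone is a subspace for each of its members. The convex analytic functions vanishing at $0$ form an admissible class. Indeed, such a function vanishes on a line once it vanishes on a segment of it, and the lines through $0$ on which a convex function vanishes fill a subspace.

Except in Example 5.5, all criteria belong to a fixed admissible class. Put $V_k=D_k^\perp$, so that $g_k\in V_k$. For $0\le\alpha\le1$ we have $\alpha g_k^{\mathsf T}x\le\Phi^k(\alpha x)\le\alpha\Phi^k(x)$. Hence

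$$\Phi^k(x)\le0\ \Rightarrow\ g_k^{\mathsf T}x\le0,\quad\text{with equality only if }x\in D_k\text{ and }\Phi^k(x)=0. \tag{2.1}$$

The next statement is essentially the Abrams–Kerzner procedure [1], applied as in [16].

**2.1. Proposition.** *The origin is a Pareto minimum if, and only if, there are a partition $P_1,\dots,P_s$ of $P$ and numbers $\lambda_k>0$ such that*

$$\sum_{k\in P_r}\lambda_kg_k\in Y_{r-1}\quad(r=1,\dots,s),\qquad Y_r=\sum_{j\in P_1\cup\dots\cup P_r}V_j,\quad Y_0=\{0\}. \tag{2.2}$$

*The partition can be chosen so that any $|P_r|-1$ of the vectors $g_k$, $k\in P_r$, are linearly independent modulo $Y_{r-1}$.*

Proof. Assume (2.2), and let $\Phi^k(x)\le0$ for all $k$. If $x\perp Y_{r-1}$, then (2.1) and (2.2) give $x\in D_k$ and $\Phi^k(x)=0$ for $k\in P_r$, so $x\perp Y_r$. By induction, all criteria vanish at $x$.

Conversely, let $0$ be a Pareto minimum. Suppose that $P_1,\dots,P_{r-1}$ have been found and do not exhaust $P$. No $d\perp Y_{r-1}$ has $g_k^{\mathsf T}d<0$ for all remaining $k$. By Gordan's theorem, some nontrivial nonnegative combination of the remaining gradients lies in $Y_{r-1}$. Take one with minimal support $P_r$. A linear dependence modulo $Y_{r-1}$ on a proper subset of $P_r$ could be used to shrink this support, so there is none. ■

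**2.2. Definition.** A *rule* consists of

- a countable set of *labels* $\nu$;
- for each label, a semialgebraic set $\Lambda_\nu$ of *multipliers* $\mu$;
- for each $k\in P$, a *test*, which is a statement about $\nu$, $\mu$ and the single criterion $\Phi^k$.

We require that, when $\nu$ is fixed and $\Phi^k$ runs through a semialgebraic family of functions with parameter $\theta$, the test is a semialgebraic condition on $(\mu,\theta)$.

The rule *accepts* $(\Phi^1,\dots,\Phi^m)$ if all $m$ tests hold for some $\nu$ and some $\mu\in\Lambda_\nu$. It *characterizes* a property if it accepts exactly the tuples that have the property. Its *size* is $\sup_\nu\dim\Lambda_\nu$.

For example, Geoffrion's condition has the multipliers $(u_1,\dots,u_m)$ with $\sum u_k=0$, and its $k$-th test says that $u_k$ is a positive multiple of $g_k$. In general, a multiplier may contain derivatives of any order at any points, or elements of polar cones. The tests confirm these data, and $\Lambda_\nu$ imposes the relations among them. Discrete data such as index sets cost nothing, and no limit is placed on the work done inside a test. Semialgebraicity prevents several real numbers from being encoded in one.

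Let $\sigma(m,n)$ be the least size of a rule that characterizes Pareto minimality of the origin.

An *edge* is a pair $(j,i)$ with $1\le j<i\le m$. A *placement* of a set $\Pi$ of edges assigns to each $(j,i)\in\Pi$ an integer $c$ with $j\le c<i$. The *load* $d_c$ is the number of edges placed at $c$. Put

$$f(\Pi)=\max_{\text{placements}}\ \sum_c d_c^2 .$$

A *pattern* is a set of at most $n$ edges that contains the path $(1,2),\dots,(m-1,m)$. Finally, put

$$S(m,n)=\max_{\text{patterns }\Pi}\Big\{n|\Pi|-\tfrac12\big(|\Pi|^2+f(\Pi)\big)\Big\},\qquad M=\binom m2,\qquad T=\min\{n,M\}.$$

**2.3. Theorem.** *For every admissible class and all $n\ge m-1$,*

$$S(m,n)-2(m-1)T\ \le\ \sigma(m,n)\ \le\ S(m,n)+T .$$

*Moreover, $\sigma(m,n)\le n(n-1)/2$ for all $m$ and $n$.*

The proof occupies Sections 3 and 4. The theorem determines $\sigma$ asymptotically as $n\to\infty$, however $m$ varies.

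**2.4. Corollary.** *For every admissible class, with absolute implied constants:*

(i) *if $n\ge3m^2/4$, then $\sigma(m,n)=Mn-\frac9{56}m^4+O(m^3)$;*

(ii) *if $n\ge2m$, then $\sigma(m,n)/S(m,n)=1+O(m/n)$;*

(iii) *if $n\to\infty$ and $n/m^2\to0$, then $\sigma(m,n)\sim n^2/2$.*

Proof. (i) Every load is at most $m^2/4$, so adding an edge raises $f$ by at most $m^2/2-1$. Adding an edge to a pattern with $t<M$ edges therefore changes the expression defining $S$ by at least $n-t-m^2/4\ge0$. Hence

$$S=Mn-\tfrac12(M^2+f_m),$$

where $f_m$ is the value of $f$ on the set of all edges.

In an optimal placement, a position of largest load receives every edge that can be placed there, since otherwise moving such an edge would increase $\sum d_c^2$. Consequently

$$f_1=0,\qquad f_m=\max_{a+b=m,\ a,b\ge1}\,(a^2b^2+f_a+f_b).$$

The numbers $\eta_m=m^4-14f_m$ thus satisfy $\eta_1=1$ and

$$\eta_m=\min_{a+b=m,\ a,b\ge1}\big(4ab(a-b)^2+\eta_a+\eta_b\big).$$

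By induction $\eta_m\ge0$, and the choice $|a-b|\le1$ gives $\eta_m\le2m^2$. So $f_m=m^4/14+O(m^2)$. Since $\frac18+\frac1{28}=\frac9{56}$, (i) follows.

(ii) We have $f(\Pi)\le|\Pi|^2$. A pattern with $t=\min\{M,\lfloor n/2\rfloor\}$ edges therefore gives $S\ge t(n-t)\ge nT/6$.

(iii) Fixing a criterion to be zero shows that $\sigma$ is nondecreasing in $m$. For the lower estimate we may thus assume $m\le n^{2/3}$. Take as a pattern the $n$ edges with the smallest lengths $i-j$. These lengths are at most $w=\lceil2n/m\rceil$, so each load is at most $w^2=o(n)$. Hence $f(\Pi)=o(n^2)$ and $S\ge n^2/2-o(n^2)$. Also $mT=o(n^2)$. ■

## 3. THE CHARACTERIZATION BY A CHAIN OF SUBSPACES

We prove the upper bounds in Theorem 2.3.

Vectors of a subspace $E$ *positively span* $E$ if they span it and some combination of them with all coefficients positive is zero. Equivalently, no nonzero $d\in E$ has a nonpositive inner product with each of them. This property, like that of being a basis, survives small perturbations within $E$.

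Our multipliers are chains

$$\{0\}=W_0\subseteq W_1\subseteq\dots\subseteq W_q\subseteq R^n,\qquad E_a=W_a\cap W_{a-1}^\perp ,$$

with subspaces represented by their orthogonal projectors.

A label prescribes, for each step $a$, the dimension $\delta_a\ge0$ of $E_a$ and a finite list of pairs $(k,B)$. Here $k\in P$, and $B$ is an open ball with rational centre and radius. The label also declares each step to be a *Lagrangian step* or a *cone step*. Each $k$ is listed exactly once in the Lagrangian steps, and it is called *settled* after that step. A cone step lists $\delta_a$ pairs, all with settled indices, which may repeat.

The set $\Lambda_\nu$ consists of the chains with the prescribed dimensions and the following property. If one vector is chosen from $E_a\cap B$ for each pair listed in step $a$, then these vectors positively span $E_a$ in a Lagrangian step, and form a basis of $E_a$ in a cone step.

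For each pair $(k,B)$ listed in step $a$, the $k$-th test requires that the set $(E_a\cap B)+W_{a-1}$

- contains $g_k$, in a Lagrangian step;
- meets $V_k$, in a cone step.

These conditions are semialgebraic in the sense of Definition 2.2, by the Tarski–Seidenberg theorem. With $t=\sum\delta_a$, the dimension formula for a flag manifold gives

$$\dim\Lambda_\nu\le nt-\tfrac12\Big(t^2+\sum_a\delta_a^2\Big)\le\frac{n(n-1)}2. \tag{3.1}$$

**3.1. Lemma.** *If the criteria are accepted, then the origin is a Pareto minimum.*

Proof. Let $\Phi^k(x)\le0$ for all $k$. We show by induction that $x\perp W_a$, and that $x\in D_k$ and $\Phi^k(x)=0$ for all settled $k$.

In a cone step, $x$ is orthogonal to $W_{a-1}$ and to the listed spaces $V_k$, hence to a basis of $E_a$.

In a Lagrangian step, the projections $u_k$ of the listed gradients onto $E_a$ satisfy $u_k^{\mathsf T}x=g_k^{\mathsf T}x\le0$. They positively span $E_a$, so all these products vanish and $x\perp E_a$. Now apply (2.1). ■

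**3.2. Lemma.** *If the origin is a Pareto minimum, then the criteria are accepted with some label. For $n\ge m-1$, the label can be chosen with $\dim\Lambda_\nu\le S(m,n)+T$.*

Proof. Take a partition with the independence property in Proposition 2.1. Renumber the criteria so that $P_1,\dots,P_s$ are consecutive intervals, and let $i_r$ be the first index of $P_r$. Let $G_r$ be the span of $|P_r|-1$ of the gradients indexed by $P_r$. Choose subspaces $U_j\subseteq V_j$ successively so that

$$Y_r=Y_{r-1}\oplus G_r\oplus\bigoplus_{j\in P_r}U_j .$$

By (2.2), there are vectors $w_{jr}\in U_j$ with

$$\sum_{k\in P_r}\lambda_kg_k-\sum_{j<i_r}w_{jr}\in G_1+\dots+G_{r-1}. \tag{3.2}$$

Let $\Pi$ consist of those edges $(j,i_r)$ for which $w_{jr}$ is not in the span of the vectors $w_{jr'}$, $r'<r$. Attach $w_{jr}$ to this edge. The attached vectors, together with bases of the spaces $G_r$, are linearly independent. Thus $t:=|\Pi|+m-s\le n$.

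Take an optimal placement of $\Pi$. Replace every position $c$ by the last index of the class containing $c$. Since every edge ends at the first index of a class, this is again a placement. Loads have only been merged, so it is still optimal.

Build a chain as follows. For $r=1,\dots,s$, first add $G_r$, in a Lagrangian step listing $P_r$. Then add, in a cone step, the vectors attached to the edges placed at the last index of $P_r$. The edge $(j,i)$ contributes the index $j$, which is settled by then.

Before the $r$-th Lagrangian step, the vectors of all edges ending at or before $i_r$ have been added. By (3.2), the current subspace contains $\sum_{k\in P_r}\lambda_kg_k$. Hence these gradients lie in the next subspace, and their projections positively span the corresponding $E_a$. In a cone step, the projections of the added vectors form a basis. Small rational balls containing these projections complete an accepting label. By (3.1),

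$$\dim\Lambda_\nu\le nt-\tfrac12\big(t^2+f(\Pi)\big).$$

Now let $n\ge m-1$. The $m-s$ path edges inside the classes are not in $\Pi$, so the union of $\Pi$ and the path has at least $t$ edges. Deleting non-path edges if necessary, we obtain a pattern $\Pi'$ with $t\le t':=|\Pi'|\le T$. The path adds exactly one to each load, and all other edges of $\Pi'$ lie in $\Pi$. Therefore $f(\Pi')\le f(\Pi)+2t'$. As $nt-t^2/2$ increases for $t\le n$,

$$\dim\Lambda_\nu\le nt'-\tfrac12\big(t'^2+f(\Pi')\big)+t'\le S(m,n)+T.\qquad■$$

Keeping only the labels supplied by Lemma 3.2 proves both upper bounds.

Remark. Suppose that all classes are singletons and all edges occur. Verifying the relations (2.2) in turn uses steps of dimensions $1,2,\dots,m-1$, and costs $Mn-m^4/8+O(m^3)$ parameters. It is cheaper to put all edges from the first half of the criteria to the second half into one step, and to treat the two halves in the same way. This saves $m^4/28+O(m^3)$ parameters.

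## 4. THE LOWER BOUND FOR ALL RULES

We use the following facts on semialgebraic sets [3]. A nonempty one contains a smooth semialgebraic submanifold of the same dimension. The dimension of the domain of a semialgebraic map is at most the dimension of its image plus the largest dimension of a fibre.

A *mixture* of a family of tuples $(\Phi^1_\theta,\dots,\Phi^m_\theta)$, $\theta\in Z$, is a tuple $(\Phi^1_{\theta_1},\dots,\Phi^m_{\theta_m})$ with all $\theta_k\in Z$.

**4.1. Lemma.** *Let a rule of finite size $\sigma$ accept every member of a semialgebraic family with a nonempty open parameter set $\Omega\subseteq R^p$. Then there is a nonempty semialgebraic $Z\subseteq\Omega$ with $\dim Z\ge p-\sigma$, all of whose mixtures are accepted.*

Proof. There are countably many labels, so for some $\nu$ the parameters accepted with label $\nu$ form a set of dimension $p$. The pairs $(\mu,\theta)$ passing all tests with this label then form a set of dimension at least $p$. Some fibre $Z$ of its projection to $\Lambda_\nu$ has dimension at least $p-\sigma$. Every mixture from $Z$ passes the tests with the same $\mu$. ■

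Fix a pattern $\Pi$ with $t$ edges. Let $\Omega$ be the set of linearly independent systems $\theta=(v_{ji})_{(j,i)\in\Pi}$ in $R^n$ whose first $m-1$ coordinates are prescribed as follows. For $v_{j,j+1}$ they form the $j$-th unit vector, and for every other edge they are zero. Then $\Omega$ is a nonempty open subset of $R^{(n-m+1)t}$. Define

$$U_k(\theta)=\operatorname{span}\{v_{ki}:(k,i)\in\Pi\},\qquad h_k(\theta)=\sum_{j:\,(j,k)\in\Pi}v_{jk},$$

$$\Phi^k_\theta(x)=\sum_{i:\,(k,i)\in\Pi}(v_{ki}^{\mathsf T}x)^2-h_k(\theta)^{\mathsf T}x. \tag{4.1}$$

If all these criteria are nonpositive at $x$, then successively $x\perp U_1(\theta)$, $x\perp U_2(\theta)$, and so on, and all of them vanish at $x$. So the origin is a Pareto minimum for every $\theta$.

**4.2. Lemma.** *If the origin is a Pareto minimum of a mixture of the criteria (4.1), then*

$$h_i(\theta_i)\in U_1(\theta_1)+\dots+U_{i-1}(\theta_{i-1}),\qquad i=2,\dots,m.$$

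Proof. Let $i$ be the first index for which this fails, and let $Y$ be the sum on the right. The coordinates numbered $i,\dots,m-1$ vanish on $Y$ and on $h_i(\theta_i)$. On $h_{i+1}(\theta_{i+1}),\dots,h_m(\theta_m)$ they form an identity matrix. Thus the vectors $h_k(\theta_k)$, $k\ge i$, are independent modulo $Y$.

Choose $d\perp Y$ with $h_k(\theta_k)^{\mathsf T}d=1$ for all $k\ge i$. For $k<i$, both $U_k(\theta_k)$ and $h_k(\theta_k)$ lie in $Y$, so the $k$-th criterion vanishes along $d$. The other criteria are negative at $\alpha d$ for small $\alpha>0$. This contradicts Pareto minimality. ■

We must now bound how freely several subspaces can move, independently of one another, while their sum keeps containing given vectors.

**4.3. Lemma.** *Let $Y$ be a real vector space of dimension $N$. For $j=1,\dots,c$, let $\mathcal U_j$ be a nonempty semialgebraic family of $k_j$-dimensional subspaces of $Y$. Suppose that, for every choice of $U_j\in\mathcal U_j$, the sum $U_1+\dots+U_c$ is direct and contains a fixed set $\Gamma$.*

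*Then there are a subspace $Y'\subseteq Y$ of dimension $\sum k_j$, nonempty semialgebraic families $\mathcal U_j'\subseteq\mathcal U_j$ of subspaces of $Y'$, and semialgebraic maps assigning to each $U\in\mathcal U_j'$ a subspace $K_j(U)\subseteq U$ of constant codimension $e_j$, such that:*

(a) *for every choice of $U_j\in\mathcal U'_j$, the $U_j$-component of each vector of $\Gamma$ lies in $K_j(U_j)$;*

(b) $\dim\mathcal U_j\le\dim\{K_j(U):U\in\mathcal U_j'\}+e_jN$.

Proof. We may assume that each $\mathcal U_j$ is a smooth submanifold of the Grassmannian. Its tangent vectors at $U$ are linear maps $\xi:U\to Y/U$.

For a tuple $(U_1,\dots,U_c)$, let $\rho_j$ be the rank at $U_j$ of the map

$$\mathcal U_j\ni U\ \mapsto\ U+\sum_{l\ne j}U_l . \tag{4.2}$$

Choose a tuple $(U_j^0)$ that maximizes $\sum\rho_j$. Each $\rho_j$ is lower semicontinuous, so each is constant near this tuple. Put $Y'=\sum U_j^0$ and $N'=\dim Y'$.

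Apply the constant rank theorem to (4.2), with $U_l=U_l^0$ for $l\ne j$. It shows that the members of $\mathcal U_j$ which lie in $Y'$, and in a small ball about $U_j^0$, form a set $\mathcal F_j$ of dimension $\dim\mathcal U_j-\rho_j$. For $U\in\mathcal F_j$ define

$$K_j(U)=\{u\in U:\ \xi(u)\in Y'/U\text{ for every }\xi\text{ tangent to }\mathcal U_j\text{ at }U\}.$$

Let $\mathcal U_j'$ be a semialgebraic subset of $\mathcal F_j$, of the same dimension, on which the codimension $e_j$ of $K_j(U)$ in $U$ is constant.

To prove (a), note that the chosen subspaces have the sum $Y'$. Move $U_j$ along a curve in $\mathcal U_j$ with tangent $\xi$, keeping the others fixed. A vector of $\Gamma$ has a smooth decomposition $\sum_l w_l(\tau)$ along the curve. Differentiation gives

$$\dot w_j(0)=-\sum_{l\ne j}\dot w_l(0)\in Y'.$$

Since $\xi(w_j(0))$ is the class of $\dot w_j(0)$ modulo $U_j$, we get $w_j(0)\in K_j(U_j)$.

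To prove (b), let $U\in\mathcal U_j'$. The differential of (4.2) sends $\xi$ to the map $Y'\to Y/Y'$ that is induced by $\xi$ on $U$ and is zero on the other summands. This map also vanishes on $K_j(U)$. Hence $\rho_j\le e_j(N-N')$.

Further, the fibre of $U\mapsto K_j(U)$ over $K$ embeds in the Grassmannian of $e_j$-dimensional subspaces of $Y'/K$. Its dimension is thus at most $e_jN'$. Adding the two estimates gives (b). ■

**Proof of the lower bound in Theorem 2.3.** Let a rule of size $\sigma$ characterize Pareto minimality. Lemma 4.1, applied to (4.1), gives a set $Z$ with

$$\dim Z\ge(n-m+1)t-\sigma. \tag{4.3}$$

Choose $\theta^0\in Z$ at which the local dimension is $\dim Z$, and intersect $Z$ with a small ball about $\theta^0$. Put $h_i=h_i(\theta^0)$.

By a *$c$-system* we mean a subspace $Y\subseteq R^n$ together with nonempty semialgebraic families $\mathcal U_1,\dots,\mathcal U_c$ of its subspaces, of dimensions $k_1,\dots,k_c$, such that for every choice of $U_j\in\mathcal U_j$:

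1. the sum $U_1+\dots+U_c$ is direct;
2. $h_i\in U_1+\dots+U_{i-1}$ for $2\le i\le c+1$;
3. for each $j$, the $U_j$-components of the vectors $h_i$ with $(j,i)\in\Pi$ and $i\le c+1$ are linearly independent.

The *rank* of the system is $\sum k_j$, and its *weight* is $\sum\dim\mathcal U_j$. The system is *tight* if its rank equals $\dim Y$.

The families $\{U_j(\theta):\theta\in Z\}$ form an $(m-1)$-system in $R^n$. Indeed, condition 2 follows from Lemma 4.2 with $\theta_i=\theta^0$. Conditions 1 and 3 hold at $\theta^0$, and they persist because the ball is small.

Let $\omega$ be the weight of this system. A parameter $\theta$ consists of one basis of each $U_j(\theta)$, and $k_j\le m-1$. Therefore

$$\dim Z\le\omega+\sum_jk_j^2\le\omega+(m-1)t. \tag{4.4}$$

We use two operations on a $c$-system with $\dim Y=N$.

*Tightening.* Apply Lemma 4.3 with $\Gamma=\{h_2,\dots,h_{c+1}\}$. Replace $Y$ by $Y'$, and replace $\mathcal U_j$ by the family of the spaces $K_j(U)$. By (a), the components of the vectors $h_i$ are unchanged, so the result is a $c$-system. Either the rank has dropped or the result is tight. By repetition we reach a tight system.

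*Deletion.* Omit $\mathcal U_c$. This gives a $(c-1)$-system.

Neither operation increases any $k_j$. Each lowers the weight by at most $N$ times the loss of rank. For tightening this follows from (b), and for deletion from $\dim\mathcal U_c\le k_cN$.

Tighten the initial system, and then alternate deletion and tightening. We obtain tight $c$-systems for $c=m-1,\dots,1$, with dimensions $k_j^{(c)}$ and ranks $N_c$. A last deletion leaves the empty system. Put $N_0=0$, and put $k_j^{(c)}=0$ for $c<j$. The numbers $k_j^{(c)}$ are nondecreasing in $c$, and condition 3 gives

$$k_j^{(c)}\ge\#\{i\le c+1:\ (j,i)\in\Pi\}. \tag{4.5}$$

In particular, the first tightening loses no rank, and hence no weight. So $N_{m-1}=t$, and (4.5) is an equality for $c=m-1$. Writing $d_c=N_c-N_{c-1}$ and summing the losses of weight, we find

$$\omega\le\sum_{c=1}^{m-1}N_cd_c=\tfrac12\Big(t^2+\sum_cd_c^2\Big).$$

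The numbers $d_c$ are the loads of a placement. To see this, order the edges leaving $j$ by their right ends. Place the $r$-th of them, say $(j,i)$, at the least $c$ with $k_j^{(c)}\ge r$. Then $c\ge j$, and $c\le i-1$ by (4.5). Exactly $k_j^{(c)}-k_j^{(c-1)}$ of the edges leaving $j$ are placed at $c$, so the total load there is $d_c$.

It follows that $\omega\le\frac12(t^2+f(\Pi))$. With (4.3) and (4.4), this gives

$$\sigma\ge nt-\tfrac12\big(t^2+f(\Pi)\big)-2(m-1)t .$$

Since $t\le T$ and the pattern was arbitrary, the theorem is proved. ■

## 5. COMPARISONS WITH CLASSICAL RESULTS

We first apply the same measure to the properties characterized by Karlin and Geoffrion.

**5.1. Proposition.** *For every admissible class, the least size of a rule characterizing weak efficiency is*

$$\max\{t(n-t):\ t=0,1,\dots,\min(m-1,n)\}.$$

*The same holds for proper efficiency. For $n\ge2(m-1)$ this number is $(m-1)(n-m+1)$.*

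Proof. By (1.1), proper efficiency means that the gradients positively span a subspace, which then has dimension at most $m-1$. Weak efficiency means the same for some nonempty subfamily. One Lagrangian step from Section 3 verifies either statement, and (3.1) gives the upper bound.

For the lower bound, let $t\ge1$ and write $x=(y,z)\in R^t\times R^{n-t}$. For a $t\times(n-t)$ matrix $X$, put $\Phi^k=(y+Xz)_k$ for $k\le t$, and $\Phi^k=-\Phi^1-\dots-\Phi^t$ for $k>t$. The origin is properly efficient.

Suppose that $X'$ differs from $X$ in row $j$, and use $X'$ in the $j$-th criterion only. The $t+1$ distinct gradients are then independent, so the origin is not weakly efficient. Hence the set $Z$ in Lemma 4.1 is a single point, and the size is at least $t(n-t)$. ■

We can also count Lagrangians. Say that a rule *consists of $r$ Lagrangian equations* if, for every label, its multipliers are the solutions of

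$$u_1^a+\dots+u_m^a=0,\qquad u_k^a\in R^n,\quad a=1,\dots,r,$$

and the $k$-th test uses only the label, $\Phi^k$, and $u_k^1,\dots,u_k^r$. The conditions (1.1) have $r=1$.

**5.2. Corollary.** *For every admissible class and $n>(m-1)M$, the least number of Lagrangian equations characterizing Pareto minimality is $m-1$.*

Proof. Each relation in (2.2) is a Lagrangian equation. If there are $m$ of them, the first involves only one criterion and can be moved into its test. So $m-1$ equations suffice.

Conversely, take the pattern of all edges. Index the unit vectors $e_{ji}$ of $R^M$ by the edges, beginning with the path. In (4.1) put $v_{ji}=(e_{ji},0)$ for $j>1$, and $v_{1i}=(e_{1i},z_i)$ with $z_i\in R^{n-M}$.

Suppose that the parameters $z$ and $z'$ are accepted with the same label and the same $u_1^1,\dots,u_1^r$. Then the mixture that uses $z'$ in the first criterion and $z$ in the others is accepted. In Lemma 4.2, the first $M$ coordinates determine all coefficients, and the remaining coordinates give $z_i=z_i'$ for all $i$.

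Thus, for each label, $z$ is a semialgebraic function of $rn$ numbers. Some label accepts a set of parameters of full dimension, so $rn\ge(m-1)(n-M)$. This forces $r\ge m-1$. ■

Remark. This does not conflict with the single-Lagrangian theorem of Zlobec [16, Theorem 3.1]. For an admissible class, his condition is one Lagrangian equation once his index set $P_=(x^*)$ is known. Rules that verify the possible values of this set can be combined with that equation at an extra cost of at most $(m-1)n$. By Corollary 2.4, for $n\ge3m^2/4$ at least one of these rules must have size at least $\binom{m-1}2n-O(m^4)$.

The estimates also apply to convex programming without a constraint qualification.

**5.3. Corollary.** *For every admissible class, Theorem 2.3 also holds for the least size of a rule characterizing optimality of the origin in*

$$\operatorname{Min}\ \Phi^m(x)\quad\text{s.t.}\quad\Phi^k(x)\le0,\quad k=1,\dots,m-1.$$

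Proof. The direction found in Lemma 4.2 strictly decreases $\Phi^m$, so the proof of the lower bound is unchanged.

If the origin is optimal, the construction in Proposition 2.1 can be continued until $m$ enters a class. Thus the origin is optimal if, and only if, it is a Pareto minimum of some subfamily containing $\Phi^m$. Record this subfamily in the label and apply Section 3, with the other criteria replaced by zero. ■

**5.4. Example.** For three criteria from an admissible class and $n\ge4$, the exact value is $\sigma(3,n)=3n-7$. Weak and proper efficiency need $2n-4$.

In the proof of Lemma 3.2 we have $t\le3$. If $t\le2$, the bound (3.1) is at most $2n-3\le3n-7$. The case $t=3$ occurs only for three singleton classes with all edges, or for the classes $\{1,2\},\{3\}$ with both edges ending at $3$. In both cases the nonzero steps have dimensions $1$ and $2$, and (3.1) gives $3n-7$.

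For the lower bound, take the forms

$$\ell_0=x_1+\sum_{j\ge2}a_jx_j,\qquad \ell_1=x_2+\sum_{j\ge4}b_jx_j,\qquad \ell_2=x_3+\sum_{j\ge4}c_jx_j,$$

which have $3n-7$ parameters. The origin is a Pareto minimum of

$$\Phi^1=\ell_1^2+\ell_0,\qquad\Phi^2=\ell_2^2-\ell_0,\qquad\Phi^3=\ell_1+\ell_2 .$$

Consider a different, primed, set of parameters.

If $a\ne a'$, choose $d$ with $\ell_0(d)\ell_0'(d)<0$ and $\Phi^3(d)<0$. Priming the appropriate one of $\Phi^1,\Phi^2$ makes $d$ a descent direction for all three criteria.

If $a=a'$ and $b\ne b'$, prime $\Phi^1$. On the subspace $\ell_0=\ell_1'=\ell_2=0$, the first two criteria vanish, while $\Phi^3$ is a nonzero linear form. The case $a=a'$, $c\ne c'$ is symmetric.

So any two members of the family have a mixture that must be rejected, and Lemma 4.1 gives $\sigma(3,n)\ge3n-7$.

**5.5. Example.** The assumption that the cones of constancy are subspaces cannot be dropped. Let $n\ge2$ and $t=\lfloor n/2\rfloor$. In the notation of Proposition 5.1, put $\ell_0=0$ and $\ell_i=(y+Xz)_i$. Put $q_i=\ell_i^2-\ell_{i-1}$ for $1\le i\le t$, and $q_{t+1}=-\ell_t$. The origin is a Pareto minimum of the differentiable convex criteria

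$$\Phi^1=\sum_{i\le t,\ i\text{ odd}}\max\{q_i,0\}^2,\qquad\Phi^2=\sum_{i\le t,\ i\text{ even}}\max\{q_i,0\}^2,\qquad\Phi^3=q_{t+1}.$$

Let $X$ and $X'$ first differ in row $i$. Use $X'$ in the criterion containing $q_{i+1}$, and $X$ in the other two. Choose $z$ with $(X'z)_i>(Xz)_i$. Put $y_p=-(Xz)_p$ for $p\le i$, and take $y_p$ large for $p>i$. At small positive multiples of $(y,z)$, this mixture has $\Phi^1=\Phi^2=0>\Phi^3$.

By Lemma 4.1, every rule characterizing Pareto minimality for three arbitrary differentiable convex criteria has size at least $\lfloor n^2/4\rfloor$.

Conclusions. For three or more convex analytic criteria in sufficiently many variables, no rule as small as those of Karlin and Geoffrion characterizes Pareto minima. The least number of Lagrangian equations is $m-1$, and the least size has the leading term $\binom m2n$. We have not determined $\sigma(m,n)$ exactly for general $m$: the two bounds in Theorem 2.3 differ by $(2m-1)T$.
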